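# A Single Directional Fiber Finds Nearly All Fixed Points of Near-Critical Gaussian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A directional fiber contains every fixed point of a recurrent neural network, but it may be disconnected, so traversing it from the origin can miss fixed points. We prove a guarantee for dense random networks at the onset of chaos. The networks have $N$ tanh units, no external input, and independent Gaussian weights of variance $g^2/N$, and the direction is random. Fix $\beta>0$. If $|g-1|\le N^{-5/12-\beta}$, then with probability tending to one the traversal finds every fixed point, and the number of nonzero fixed points is exactly twice the number of real eigenvalues of the weight matrix that exceed 1. If $N^{-1/2}\ll g-1\le N^{-1/3-\beta}$, both statements hold up to errors whose expectations are a vanishing fraction of the expected count, and that count is asymptotic to $\sqrt{2N/\pi}\,(g-1)$. The exponent $1/3$ is sharp for the expected count, which is superpolynomial when $N^{-1/3+\beta}\le g-1\le N^{-\beta}$. The results concern exact traversal and do not bound its running time.**

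***Index Terms*— Directional fibers, edge of chaos, fixed points, Kac–Rice formula, real Ginibre ensemble, recurrent neural networks.**

## I. Introduction

The fixed points of a recurrent neural network (RNN) organize much of its behavior, and locating them is a standard first step in explaining what a network computes [1]. In high dimensions, however, a solver rarely comes with any assurance that its list is complete.

Katz and Reggia [2] proposed to locate fixed points by following one curve, called a directional fiber, outward from the origin. These curves are also the trajectories of the global Newton methods of Branin [3] and Smale [4]. Every fixed point lies on the fiber, but some may lie on closed loops that the traversal never enters. Prompted by their experiments, Katz and Reggia asked whether one direction, perhaps even a random one, reaches all or most of the fixed points.

The standard dense random RNN has independent Gaussian weights, and it becomes chaotic when its gain $g$ passes 1 [5]. Wainrib and Touboul [6] predicted that exponentially many fixed points appear at this transition. Stubenrauch *et al.* [7] calculated that the expected number grows at rate about $\frac{16}{81}(g-1)^3$ per neuron, and Touboul [8] recently proved this. These results concern a fixed gain and the exponential scale. They do not give the number of fixed points of an individual network, or say which ones a solver can reach.

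Real eigenvalues are known to count fixed points in more symmetric settings. For isotropic Gaussian vector fields, the mean number of equilibria can be expressed through a density of real eigenvalues [9], [10]. In the mean-field theory of low-rank connectivity, fixed points are associated with real outliers of the spectrum [11]. Neither argument applies to the full-rank tanh network, where no outliers are present and the nonlinearity singles out a coordinate system.

Here, we show that near $g=1$ a single random fiber is an essentially complete solver, and that the fixed points it visits are matched with the real eigenvalues of the same weight matrix. The proof uses topology to obtain lower bounds, and then shows that first moments almost attain them. This general strategy is known from work on topology trivialization [12]. To apply it we need the relevant Gaussian determinants up to a factor $1+o(1)$, whereas the general estimate in [8] allows a factor $\exp(O(N^{2/3}))$. A comparison inequality supplies this precision.

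The guarantee is confined to a window of gains that shrinks as $N$ grows, in which the expected number of fixed points can be as large as $N^{1/6-\beta}$. Up to the factor $N^{\beta}$ in its width, this window is the whole range above $g=1$ before the expected number becomes superpolynomial. We make no claim about traversal at a fixed gain $g>1$.

## II. Theoretical Groundwork

### A. Notation

We write $\|\cdot\|$ for the vector and operator 2-norms, $\|\cdot\|_F$ for the Frobenius norm, and $\hat v=v/\|v\|$. The function $\sigma=\tanh$ acts coordinatewise. The *level* of $v\in\mathbb R^N$ is $\|v\|^2/N$.

Throughout, $N$ is large and $\ell=\log N$. The letter $C$ denotes constants that may change from line to line and may depend on a fixed parameter $\beta>0$. We write $\tilde O(y)$ for a quantity bounded in absolute value by $C\ell^Cy$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$.

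### B. Directional Fibers

The network with weights $W\in\mathbb R^{N\times N}$ updates by $v\mapsto\sigma(Wv)$. Its fixed points are the zeros of $f(v)=\sigma(Wv)-v$. Through $u=Wv$, they correspond to the equilibria of the continuous-time network $\dot u=-u+W\sigma(u)$. For a unit vector $c$, the directional fiber is

$$\Gamma^{(c)}=\{(v,\alpha)\in\mathbb R^N\times\mathbb R: f(v)=\alpha c\}. \tag{1}$$

Fixed points are the points of $\Gamma^{(c)}$ with $\alpha=0$. We call the connected component of $(\mathbf 0,0)$ the *main component*. The routine TRAVERSE of [2], carried out exactly, returns the fixed points on this component.

### C. Clean Levels

We compare the network with a simpler one in which all units share one gain. Put

$$\kappa(u)=(1+2\|u\|^2/N)^{-1/2},\qquad V(u,a)=(1-a)\kappa(u)u+a\sigma(u) \tag{2}$$

for $a\in[0,1]$. The equation $v=V(Wv,1)$ defines the fixed points of the network. The nonzero solutions of $v=V(Wv,0)$ are the eigenvectors of $W$ that have a real eigenvalue $\lambda>1$ and lie at level

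$$q_\lambda=(1-\lambda^{-2})/2. \tag{3}$$

*Definition 1:* For $0<q<1/2$, let $n(q)$ be the number of points $(v,\alpha)\in\Gamma^{(c)}$ with $v$ at level $q$. Let $m(q)$ be the number of pairs $(v,a)$ with $v$ at level $q$, $a\in[0,1]$, and $v=V(Wv,a)$. The level $q$ is *clean* if $n(q)=2$ and $m(q)=0$.

The next two propositions are proved in Appendix A.

*Proposition 1:* For almost every $(W,c)$, the eigenvalues of $W$ are simple and different from 1, the Jacobian $Df$ is invertible at every fixed point, and $c$ is regular in the sense of [2], so that $\Gamma^{(c)}$ is a 1-D manifold. For such a pair, the main component contributes at least two points to every $n(q)$, and all sufficiently small levels are clean.

*Proposition 2:* Let $(W,c)$ be as in Proposition 1, and let $q<q'$ be clean. Suppose that an odd number of real eigenvalues $\lambda>1$ have $q_\lambda\in(q,q')$. Then the main component contains a pair $\pm v$ of fixed points with level in $(q,q')$.

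Thus, traversal finds a pair of fixed points for each real eigenvalue that is bracketed by clean levels. It remains to show that most levels are clean, and that few other fixed points exist.

## III. Application to Gaussian Networks

### A. Neural Network Model

Let $W=gG$, where $G$ has independent $\mathcal N(0,1/N)$ entries. Let $c$ be uniform on the unit sphere and independent of $W$. We study three counts:

- $Z$, the number of nonzero fixed points;
- $T$, the number of nonzero fixed points on the main component;
- $\Lambda$, the number of real eigenvalues of $W$ larger than 1.

The distance from criticality is measured by

$$\delta=\max\{|g-1|,N^{-1/2}\}. \tag{4}$$

### B. Completeness of Traversal

Let $h=N^{-1/3}\delta^{1/2}$. Let $M$ be the largest number of real eigenvalues $\lambda>1$ that can be assigned distinct pairs $\pm v$ of nonzero fixed points on the main component, in such a way that the level of $v$ is within $h$ of $q_\lambda$. Clearly, $2M\le T\le Z$ and $M\le\Lambda$.

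*Theorem 1:* Fix $\beta>0$ and suppose that $\delta\le N^{-1/3-\beta}$. Then

$$\mathbb E(Z-2M)+\mathbb E(\Lambda-M)=\tilde O(N^{5/6}\delta^2). \tag{5}$$

In this range $h=o(N^{-1/2})$, while $N^{-1/2}$ is the scale on which real eigenvalues are spaced. So the theorem assigns individual fixed points to individual eigenvalues.

*Corollary 1:* Fix $\beta>0$ and let $N\to\infty$.

1. If $|g-1|\le N^{-5/12-\beta}$, then $\Pr(T=Z=2\Lambda)\to1$.
2. If $\sqrt N(g-1)\to\infty$ and $g-1\le N^{-1/3-\beta}$, then
$$\mathbb ET\sim\mathbb EZ\sim\sqrt{2N/\pi}\,(g-1)\quad\text{and}\quad \mathbb E|Z-2\Lambda|=o(\mathbb EZ).$$

Theorem 1 rests on three first-moment estimates. Put

$$\varepsilon=(N\delta^3)^{1/2},\qquad Q=\ell\delta. \tag{6}$$

*Proposition 3:* Under the hypothesis of Theorem 1,

$$\mathbb EZ\le2\,\mathbb E\Lambda+\tilde O(\varepsilon+\sqrt N\delta\varepsilon^2), \tag{7}$$

$$\mathbb E\int_0^Qm(q)\,dq=\tilde O(\varepsilon\delta), \tag{8}$$

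$$\mathbb E\int_0^Q(n(q)-2)\,dq=\tilde O(\varepsilon\delta). \tag{9}$$

Appendix B develops the determinant estimates, Appendix C proves Proposition 3, and Appendix D deduces Theorem 1 and Corollary 1.

### C. Sharpness of the Window

*Theorem 2:* Fix $\beta>0$. If $N^{-1/3+\beta}\le g-1\le N^{-\beta}$, then

$$\mathbb EZ\ge\exp\left(\left(\tfrac{16}{81}-o(1)\right)N(g-1)^3\right). \tag{10}$$

Since $\Lambda\le N$, the exponent $1/3$ in Theorem 1 cannot be lowered. The constant in (10) is the one found for fixed gains in [7], [8]. The proof, in Appendix E, shows that the lower bound persists down to the edge of our window.

## IV. Discussion

We have shown that a random direction suffices for near-critical Gaussian networks: in the range of Corollary 1(1) it finds every fixed point with high probability, and in the range of Corollary 1(2) it misses a vanishing fraction of the expected number. The mechanism is visible in the comparison model (2) at $a=0$. There the fiber is the resolvent curve $v=-\alpha(I-\kappa W)^{-1}c$. As the curve moves outward, $\kappa$ decreases, and $\alpha$ changes sign whenever $1/\kappa$ passes a real eigenvalue. The true fiber does the same until $N\delta^3$ approaches order one.

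The results also describe the transition itself at finite size. In the range of Corollary 1(1), every limit law for $\Lambda$ is a limit law for $Z/2$. For example, the probability that the origin is the only fixed point differs by $o(1)$ from the probability that $G$ has no real eigenvalue above $1/g$. The latter is governed by the extremal law studied in [13], [14].

Several questions remain open. We do not claim that the exponent $5/12$ is optimal. Theorem 2 says that real eigenvalues stop accounting for the expected number of fixed points, but it does not say that traversal fails, and the size of $T$ at a fixed gain is not determined here. Finally, our proofs use Gaussian weights and the absence of input, so they do not cover trained networks or the weight distribution used in the experiments of [2].

## Appendix A
## Properties of Clean Levels

*Proof of Proposition 1:* For $v\ne\mathbf 0$, the map $W\mapsto\sigma(Wv)-v$ is a submersion. By parametric transversality, for almost every $W$ the Jacobian is invertible at every nonzero fixed point. The eigenvalue conditions fail only on a proper algebraic set, and they imply that $Df(\mathbf 0)=W-I$ is invertible. By [2, Propositions 1 and 2], almost every $c$ is then regular, meaning that $[Df,-c]$ has full rank along $\Gamma^{(c)}$, and $\Gamma^{(c)}$ is a 1-D manifold.

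Negation is an involution of the main component with exactly one fixed point. A circle has no such involution, so the component is a line, and it is closed in $\mathbb R^{N+1}$. Since $|\alpha|=\|f(v)\|$, the vector $v$ is unbounded along each half of this line. Each half therefore meets every level.

Near the origin, the fiber is a smooth graph $v(\alpha)$ with $v'(0)\neq\mathbf 0$, so $n(q)=2$ for small $q$. Also, $V(u,a)=u+O(\|u\|^3)$ uniformly in $a$, and $I-W$ is invertible, so $m(q)=0$ for small $q$. □

*Proof of Proposition 2:* We use the Brouwer degree [15] on the ball bounded by level $q$. Since $m(q)=0$, the maps $-f$ and $v\mapsto v-\kappa(Wv)Wv$ have the same degree. Put $\kappa_*=\sqrt{1-2q}$, and deform the second map through

$$v\mapsto v-\kappa_sWv,\qquad \kappa_s=(1-s)\kappa(Wv)+s\kappa_*,\qquad 0\le s\le1.$$

A zero at level $q$ has $\|Wv\|^2/N=q/\kappa_s^2$, and hence $\kappa(Wv)=\kappa_s/\sqrt{\kappa_s^2+2q}$. If $\kappa_s>\kappa_*$, then $\kappa_s$ exceeds both of the numbers that it averages, which is impossible. The case $\kappa_s<\kappa_*$ is excluded in the same way. So $\kappa_s=\kappa_*=\kappa(Wv)$, which contradicts $m(q)=0$. The degree of $-f$ is therefore $\operatorname{sign}\det(I-\sqrt{1-2q}\,W)$.

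The same formula holds at $q'$, and by hypothesis the two signs differ. So the signs of $\det Df$ at the fixed points between the two levels have a nonzero sum.

Since $n(q)=n(q')=2$, only the main component meets these levels. Any other component between them is compact, and so is a circle. Orient it by the unit tangent $z$ for which $\det[Df,-c;\,z^T]>0$. By Cramer's rule, the $\alpha$-coordinate of $z$ has the sign of $\det Df$. Around a circle, $\alpha$ crosses zero upward as often as downward, so the circle contributes zero to the sum. Hence, the main component has a fixed point $v$ between the two levels, and by symmetry it also contains $-v$. □

## Appendix B
## Real Eigenvalues and Gaussian Determinants

In Appendixes B–D we assume the hypothesis of Theorem 1, so that

$$N^{-1}\le\delta^2,\qquad \delta\le\varepsilon^2\le N^{-3\beta}.$$

We use the Kac–Rice formula in the following form [16, Ch. 6]. Let $X$ be a smooth Gaussian field from a $d$-dimensional Riemannian manifold to $\mathbb R^d$, with $X(y)$ nondegenerate at every $y$. Then the expected number of zeros in a Borel set is the integral over that set of

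$$p_{X(y)}(\mathbf 0)\,\mathbb E\big[\,|\det DX(y)|\;\big|\;X(y)=\mathbf 0\,\big],$$

where $p_{X(y)}$ is the density of $X(y)$.

Define

$$J(x)=\log x+\frac{x^{-2}-1}{2},\qquad A=|\mathbb S^{N-1}|\left(\frac{N}{2\pi e}\right)^{N/2}\sim\sqrt{N/\pi}.$$

Then $J(1)=0$ and $J'(x)=(x^2-1)/x^3$. In particular, $J\ge0$, and

$$e^{-NJ(x)}=(1+\tilde O(\varepsilon^2))\,e^{-NJ(x')}\quad\text{if } x=1+\tilde O(\delta)\text{ and }x-x'=\tilde O(\delta^2). \tag{11}$$

*Lemma 1:* The density $\varrho$ of real eigenvalues of $G$ is at most $C\sqrt N$, and their pair density is at most $CN^{3/2}|\lambda-\lambda'|$. The expected number of real eigenvalues of $G$ above $1+Q/3$ is negligible. Moreover,

$$\mathbb E\Lambda=\sqrt{N/2\pi}\,(g-1)_++O(1). \tag{12}$$

*Proof:* Let $X_N=\sqrt NG$ and $K_N=2^{-N/2}/\Gamma(N/2)$. We use two results of Edelman, Kostlan, and Shub [17]. First, for measurable $\phi\ge0$,

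$$\mathbb E\sum_{\xi}\phi(\xi,S_\xi)=K_N\int e^{-\xi^2/2}\,\mathbb E\big[|\det(\xi I-X_{N-1})|\,\phi(\xi,\operatorname{spec}X_{N-1})\big]\,d\xi, \tag{13}$$

where the sum runs over the real eigenvalues of $X_N$, and $S_\xi$ is the rest of the spectrum. Second, the density of these eigenvalues is $(2\pi)^{-1/2}\Pr(\chi_{2N-2}^2>2\xi^2)$ plus a term between 0 and $K_N|\xi|^{N-1}e^{-\xi^2/2}$. This last expression is half the $\chi_N$ density at $|\xi|$. A $\chi_d$ variable has bounded density and subgaussian fluctuations of order one around $\sqrt d$. This gives the bound on $\varrho$, the tail bound, and (12).

Applying (13) twice gives the pair density of $X_N$ as

$$K_NK_{N-1}|\xi-\eta|\,e^{-(\xi^2+\eta^2)/2}\,\mathbb E|\det(\xi I-X_{N-2})\det(\eta I-X_{N-2})|.$$

Now $\mathbb E\det(\xi I-X_d)^2=d!\sum_{j\le d}\xi^{2j}/j!\le d!\,e^{\xi^2}$, and $K_NK_{N-1}(N-2)!=1/(2\sqrt{2\pi})$. By Cauchy–Schwarz, the pair density is at most $C|\xi-\eta|$. Rescaling completes the proof. □

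Let $G'$ be an $(N-1)\times(N-1)$ matrix with independent $\mathcal N(0,1/N)$ entries, and put

$$F(B)=\mathbb E|\det(B-gG')|,\qquad \Phi_\gamma(s)=\mathbb E|\det(\operatorname{diag}(s,1,\dots,1)-\gamma G')|.$$

By orthogonal invariance, $F(B)$ depends only on the singular values of $B$.

We repeatedly use the convexity of $|\det|$ in each column (compare [18]). For a diagonal matrix plus independent centered Gaussian columns, the expected absolute determinant is even and convex in each diagonal entry, and in the scale of each Gaussian column. It is therefore nondecreasing in each of these quantities on $[0,\infty)$.

*Lemma 2:* Let $\gamma=1+\tilde O(\delta)$ and $s,s'\ge0$. Then

$$\Phi_\gamma(s+s')\le\Phi_\gamma(s)+s'\Phi_\gamma(1), \tag{14}$$

$$Ae^{-NJ(\gamma)}\Phi_\gamma(1)=2\varrho(1/\gamma)/\gamma, \tag{15}$$

$$A\int_{\mathbb R}e^{-NJ(\gamma\sqrt{1+b^2})}\,\Phi_\gamma\!\left(\frac{|b|}{\sqrt{1+b^2}}\right)db=2+\tilde O(\delta), \tag{16}$$

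$$e^{-NJ(\gamma)}\Phi_\gamma(0)=\tilde O(\sqrt\delta),\qquad e^{-NJ(y)}\Phi_\gamma(1)\le C\ \text{ for all } y\ge\gamma. \tag{17}$$

*Proof:* The determinant defining $\Phi_\gamma$ is affine in $s$, with a minor as its coefficient. Jensen's inequality in the first column shows that the expected absolute value of this minor is at most $\Phi_\gamma(1)$. This gives (14). Equation (15) is (13) after rescaling.

For (16), note that the last $N-1$ rows of $I-\gamma G$ almost surely have exactly two unit null vectors. Count these by Kac–Rice on the sphere. At a unit vector $w$ with first coordinate $s$, the deterministic part of the Jacobian has singular values $|s|,1,\dots,1$. Hence,

$$2=|\mathbb S^{N-2}|\left(\frac{N}{2\pi\gamma^2}\right)^{\frac{N-1}2}\int_{-1}^1(1-s^2)^{\frac{N-3}2}e^{-N(1-s^2)/2\gamma^2}\,\Phi_\gamma(|s|)\,ds.$$

Substitute $b=s/\sqrt{1-s^2}$. The right side becomes $A'\gamma$ times the integral in (16), where

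$$A'=|\mathbb S^{N-2}|(N/2\pi)^{(N-1)/2}e^{-N/2}=A(1+O(1/N)).$$

For the first part of (17), restrict (16) to $b^2\le1/(N(|\gamma-1|+\delta))$. There $NJ(\gamma\sqrt{1+b^2})\le NJ(\gamma)+C$, and $\Phi_\gamma$ is at least $\Phi_\gamma(0)$. For the second part, use (15) and Lemma 1. If $\gamma\ge1$, then $J(y)\ge J(\gamma)$. If $\gamma<1$, then $\Phi_\gamma(1)\le\Phi_1(1)\le C$. □

All of our Kac–Rice integrals involve one type of determinant. For a matrix $\Sigma$ and vectors $v,k\neq\mathbf 0$, put $P=I-\hat v\hat v^T$ and

$$\Delta(\Sigma,v,k)=\mathbb E|\det(P-\Sigma WP+k\hat v^T)|,\qquad \gamma_\Sigma=g\|\Sigma\|_F/\sqrt N.$$

The first bound is coarse but holds everywhere. It uses a second-moment calculation like that in [8, Theorem 6].

*Lemma 3:* $\Delta(\Sigma,v,k)\le CN^{1/4}\|k\|\exp\big(NJ(\max\{\gamma_\Sigma,1\})\big)$.

*Proof:* By homogeneity, assume $\|k\|=1$, and put $B=P+k\hat v^T$. The vector $W\hat v$ is centered and independent of $WP$, so Jensen's inequality gives $\Delta\le\mathbb E|\det(B-\Sigma W)|$. After orthogonal changes of basis, $\Sigma$ is diagonal. The matrix $B$ has at most one singular value above 1, and it is at most $\sqrt2$. So any set of its rows spans a volume of at most $\sqrt2$.

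Expand the determinant multilinearly in the rows. The terms are orthogonal in $L^2$. With $\gamma=\max\{\gamma_\Sigma,1\}$, we obtain

$$\mathbb E\det(B-\Sigma W)^2\le2\sum_{S\subseteq\{1,\dots,N\}}|S|!\prod_{j\in S}\frac{g^2\Sigma_{j,j}^2}{N}\le2\sum_{i=0}^N\frac{N!}{(N-i)!}\left(\frac{\gamma^2}N\right)^i,$$

where the second step is Maclaurin's inequality. The last sum is at most $N!(\gamma^2/N)^Ne^{N/\gamma^2}\le C\sqrt Ne^{2NJ(\gamma)}$. □

The second bound is the main technical step. It says that unequal gains can be replaced by one common gain, at a cost that is quadratic in their spread.

*Lemma 4:* There is an absolute constant $C_0$ such that the following holds. Suppose that $\|\Sigma-I\|\le\theta$, where $\delta\le\theta\le\ell^{-3}$, and that $\gamma\ge\gamma_\Sigma+C_0\ell^2\theta^2$. Then

$$\Delta(\Sigma,v,k)\le(1+C\theta)\,\|k\|\,\Phi_\gamma\big(|\langle\hat k,\hat v\rangle|+C\theta\big). \tag{18}$$

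*Proof:* Put $L=\Sigma^{-1}$. Let $B$ represent, in orthonormal bases, the map $L$ restricted to $v^\perp$ and then projected onto $(Lk)^\perp$. Factoring out $\Sigma$ gives

$$\Delta=|\det\Sigma|\,\|Lk\|\,F(B). \tag{19}$$

Let $d_1\ge\dots\ge d_N$ and $\mu_1\ge\dots\ge\mu_{N-1}$ be the singular values of $L$ and $B$. The projection from $v^\perp$ to $(Lk)^\perp$ has least singular value $|\langle Lk,\hat v\rangle|/\|Lk\|$. Interlacing and Weyl's inequality therefore give

$$d_{j+2}\le\mu_j\le d_j\ \ (j\le N-2),\qquad \big|\mu_{N-1}-|\langle\hat k,\hat v\rangle|\big|\le C\theta. \tag{20}$$

Put $\nu=N-2$, $s=|\langle\hat k,\hat v\rangle|+C\theta$, and $\tau_j=g^2/d_j^2$ for $j\le\nu$. By monotonicity and rescaling of columns,

$$\Delta\le(1+C\theta)\|k\|H(\tau),\qquad H(\tau)=\mathbb E\big|\det\big(\operatorname{diag}(s,1,\dots,1)-G'\operatorname{diag}(g,\sqrt{\tau_1},\dots,\sqrt{\tau_\nu})\big)\big|.$$

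The function $H$ is symmetric and nondecreasing. The $\tau_j$ are sorted increasingly, lie within $C\theta$ of 1, and have mean at most $\gamma_\Sigma^2$.

We first make the variances independent. Let $U_1,\dots,U_\nu$ be independent and uniform on $(0,1)$, let $\eta=\ell/\sqrt N$, and set

$$\tilde\tau_j=\tau_{\lceil\nu\min\{1,\,U_j+\eta\}\rceil}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [19], with probability at least $1-2e^{-2\nu\eta^2}\ge1-1/N$, the $i$th smallest $U_j$ is at least $i/\nu-\eta$ for all $i$. On that event, the sorted $\tilde\tau$ dominates $\tau$. Hence,

$$(1-1/N)H(\tau)\le\mathbb EH(\tilde\tau),\qquad \bar\tau:=\mathbb E\tilde\tau_j\le\gamma_\Sigma^2+C\eta\theta\le\gamma_\Sigma^2+C\ell\theta^2.$$

We now replace the $\tilde\tau_j$ by a constant, one column at a time, in the manner of Lindeberg. Condition on all the other columns. The expected absolute determinant, as a function of the variance parameter $t$ of the remaining column, is a nonnegative multiple of $\varphi(t)=\mathbb E|y+\sqrt t\,\xi|$. Here $\xi$ is standard normal, and $y$ depends only on the other columns. We have

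$$\varphi'(t)=(2\pi t)^{-1/2}e^{-y^2/2t}.$$

If $|y|\le\ell$, then for $|t-1|\le C\theta$ we have $|\varphi''|\le C\ell^2\varphi'$, and $\varphi'$ varies by at most a factor of 2. Taylor's theorem gives

$$\mathbb E\varphi(\tilde\tau_j)\le\varphi(\bar\tau)+C\ell^2\theta^2\varphi'(\bar\tau)\le\varphi(\bar\tau+2C\ell^2\theta^2)\le\varphi(\gamma^2),$$

provided that $C_0$ is large enough. If $|y|>\ell$, then $\varphi(t)\le(1+N^{-2})|y|$ for $t\le2$, while $\varphi(\gamma^2)\ge|y|$. In both cases, $\mathbb E\varphi(\tilde\tau_j)\le(1+N^{-2})\varphi(\gamma^2)$. After $\nu$ replacements,

$$\mathbb EH(\tilde\tau)\le(1+2/N)H(\gamma^2,\dots,\gamma^2).$$

Finally, changing the scale of the first Gaussian column from $g$ to $\gamma$ costs at most a factor $\max\{1,g/\gamma\}\le1+C\theta$, by rescaling that column and using monotonicity. □

## Appendix C
## First-Moment Estimates

*Proof of Proposition 3:* We write the three expectations as integrals of a common form, discard two negligible regions, and evaluate what remains.

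*1) The Integrals:* For nonzero $u$ and $v$, put

$$r=\|u\|^2/N,\qquad q=\|v\|^2/N,\qquad x=g\|v\|/\|u\|.$$

The density of $Wv$ at $u$ is $(2\pi er)^{-N/2}e^{-NJ(x)}$. Multiplied by $du$, it equals $Ae^{-NJ(x)}\,dr/(2r)$ times the uniform probability measure on $\hat u$. Let $\mathbb E_r$ denote the average over $\hat u$ and $c$ at fixed $r$. We claim that each of $\mathbb EZ$, $\mathbb E\int_0^Qm$, and $\mathbb E\int_0^Qn$ equals

$$A\int_0^\infty\mathbb E_r\left[\int e^{-NJ(x)}\Delta(\Sigma,v,k)\,d\omega\right]dr \tag{21}$$

with the following data.

| Count | $v$ | $\Sigma$ | $k$ | $\omega$ |
|---|---|---|---|---|
| $Z$ | $\sigma(u)$ | $\operatorname{diag}\sigma'(u)$ | $(v-\Sigma u)/\Vert v\Vert$ | point mass $1/(2r)$ |
| $m$ | $V(u,a)$ | $\partial_uV$ | $\sigma(u)-\kappa(u)u$ | $1_{q\le Q}\Vert v\Vert\,da/(Nr)$ |
| $n$ | $\sigma(u)-\alpha c$ | $\operatorname{diag}\sigma'(u)$ | $c$ | $1_{q\le Q}\Vert v\Vert\,d\alpha/(Nr)$ |

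In each case, we count zeros of the Gaussian field $u-Wv$, and we use that $WP$ is independent of $Wv$.

For $Z$, the Jacobian determinant is $\det(I-W\Sigma)=\det(I-\Sigma W)$. Given $Wv=u$, the matrix $I-\Sigma W$ sends $\hat v$ to $k$, which yields (21).

For $m$ and $n$, apply Kac–Rice on the regular level sets of $q$, and integrate over $q$ by the coarea formula. Up to the sign of $k$, the resulting Jacobian is

$$\left|\det\begin{bmatrix}I-W\Sigma&-Wk\\ \frac2Nv^T\Sigma&\frac2Nv^Tk\end{bmatrix}\right|=\left|\det\begin{bmatrix}I-\Sigma W&-k\\ \frac2Nv^T&0\end{bmatrix}\right|=\frac{2\|v\|}N\,|\det(P-\Sigma WP+k\hat v^T)|.$$

The first equality follows by taking two Schur complements of the linearization of $u=Wv$, $v=v(u,\cdot)$, and $q=\|v\|^2/N$. This again yields (21).

The Jacobian of $u\mapsto\kappa(u)u$ is symmetric, with eigenvalues $\kappa$ and $\kappa^3$. So $\|\Sigma\|\le1$ and $\gamma_\Sigma\le g$ in all three cases.

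We also need the bound

$$\int\|k\|e^{-4J(x)}\,d\omega\le CN(1+r)^{-2}, \tag{22}$$

which holds for all $u$ and $c$. To verify it, note that $e^{-J(x)}\le C\min\{x,1/x\}$, and that $x\le C/\sqrt r$ on the support of $\omega$. For $Z$, we have $\|k\|\le\min\{1,Nr\}$. For $m$, we have $\|k\|\,d\omega\le da$. For $n$, the variable $\alpha'=(\alpha-\langle\sigma(u),c\rangle)/\|u\|$ satisfies $|\alpha'|\le x/g$ and $d\omega\le(x/g)\,d\alpha'$. In each case (22) follows.

*2) Discarding Gains Far From One:* Suppose that $|x-1|>\ell\delta$. Then $J(x)\ge\ell^2\delta^2/C$, whereas $J(\max\{\gamma_\Sigma,1\})\le\delta^2$. Since $N\delta^2\ge1$, Lemma 3 and (22) show that this region contributes a negligible amount to (21).

From now on, $|x-1|\le\ell\delta$. For $m$ and $n$, this forces $r\le Q(1+C\ell\delta)$. For $Z$, concavity of $s\mapsto\tanh^2\sqrt s$ gives $x\le g\tanh(\sqrt r)/\sqrt r$, which forces $r\le C\ell\delta$.

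*3) Discarding Atypical Directions:* Put $z=u/\sqrt r$ and $t=\langle c,\sigma(u)\rangle/\|\sigma(u)\|$. Call $(u,c)$ *typical* if

$$\max_jz_j^2\le\ell^2,\qquad \Big|\frac1N\sum_jz_j^4-3\Big|\le\frac{\ell^2}{\sqrt N},\qquad |t|\le\frac{\ell}{\sqrt N}. \tag{23}$$

The vector $z$ is a standard Gaussian vector conditioned on $\|z\|^2=N$. Comparing $\chi^2$ densities shows that any $\lceil N/2\rceil$ of its coordinates have joint density at most $C$ times the standard Gaussian density (see [20]). Apply Gaussian tail bounds, and Bernstein's inequality after truncation, to each half of the coordinates. Also, $\sqrt Nt$ is subgaussian and independent of $u$. It follows that (23) fails with negligible probability.

We must check that the integrand does not outweigh this probability. Let

$$R=\Big(\frac1N\sum_j\sigma'(u_j)^2\Big)^{1/2}-\frac{\langle\sigma(u),u\rangle}{\|u\|^2}.$$

In all three cases, $\gamma_\Sigma-x\le g(R_++t^2)$. For $Z$ and $m$, this follows from $\|v\|\ge\langle v,\hat u\rangle$ and the triangle inequality for $\|\Sigma\|_F$. For $n$, use in addition $\|v\|\ge\|\sigma(u)\|\sqrt{1-t^2}$. Next, $\sqrt s\le(1+s)/2$ gives $NR\le\sum_jY_j$, where

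$$Y_j=\frac{\sigma'(u_j)^2-1}2+\frac{u_j^2-u_j\sigma(u_j)}r.$$

Since $J'\le2\delta$ on $[1,1+\delta]$, we obtain

$$e^{NJ(\max\{\gamma_\Sigma,1\})-NJ(x)}\le\Xi:=\exp\Big(3\delta\Big(\sum_jY_j\Big)_++3\delta Nt^2\Big).$$

Taylor expansion gives $Y_j=r(z_j^4/3-z_j^2)+O(r^2(z_j^4+z_j^6))$. In addition, $|Y_j|\le Cr(z_j^2+z_j^4)$ and $Y_j\le z_j^2$. For a standard normal $z_j$, the leading term has mean zero. The inequality $e^w\le1+w+w^2e^{w_+}$ then gives

$$\mathbb Ee^{sY_j}\le e^{Csr^2}\qquad(0\le s\le1/4).$$

By Cauchy–Schwarz over the two halves of the coordinates,

$$\mathbb E_r\Xi^2\le Ce^{CN\delta r^2}\le C.$$

Lemma 3, (22), and another use of Cauchy–Schwarz now show that atypical pairs contribute a negligible amount to (21).

*4) The Typical Region:* For typical $u$, Taylor expansion shows that each of

$$\frac{\|\sigma(u)\|}{\|u\|},\qquad \frac{\langle\sigma(u),u\rangle}{\|u\|^2},\qquad \Big(\frac1N\sum_j\sigma'(u_j)^2\Big)^{1/2},\qquad \kappa(u)$$

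equals $1-r+\tilde O(\delta^2)$. Moreover, $\|\Sigma-I\|=\tilde O(\delta)$. We can therefore fix $\zeta=\tilde O(\delta^2)$, with $\zeta>0$, so that Lemma 4 applies in all three cases with $\theta=\tilde O(\delta)$ and

$$\gamma=\gamma(r)=g(1-r+\zeta).$$

By (14) and (18),

$$\Delta\le(1+\tilde O(\delta))\Big[\|k\|\Phi_\gamma(0)+\big(|\langle k,\hat v\rangle|+\tilde O(\delta)\|k\|\big)\Phi_\gamma(1)\Big]. \tag{24}$$

*The count $Z$.* Here $x=\gamma+\tilde O(\delta^2)$. Since $\sigma(s)-s\sigma'(s)=\frac23s^3+O(|s|^5)$, we have $\|k\|=\tilde O(r)$ and $\langle k,\hat v\rangle=2r(1+\tilde O(\delta))$. Combining (11), (15), (17), and (24) bounds the contribution to (21) by

$$(1+\tilde O(\varepsilon^2))\int_0^{C\ell\delta}\left[\frac{2\varrho(1/\gamma)}{\gamma}+\tilde O(\sqrt{N\delta})\right]dr.$$

The second term integrates to $\tilde O(\varepsilon)$. In the first, substitute $\lambda=1/\gamma(r)$, for which $dr/\gamma=(1+\tilde O(\delta))\,d\lambda$ and $\lambda\ge1/(g(1+\zeta))$. By Lemma 1, that term integrates to at most $2(1+\tilde O(\delta))(\mathbb E\Lambda+C\sqrt N\zeta)$. Since $\mathbb E\Lambda=O(\sqrt N\delta)$, this proves (7).

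*The count $m$.* Here $\|k\|=\tilde O(\delta)\|u\|$ and $\langle k,u\rangle=\tilde O(\delta^2)\|u\|^2$. Since $v=\kappa u+ak$, it follows that $x=\gamma+\tilde O(\delta^2)$ and $\langle k,\hat v\rangle=\tilde O(\delta^2)\|u\|$. By (11), (17), and (24),

$$e^{-NJ(x)}\Delta=\tilde O(\delta^{3/2})\|u\|.$$

Since $\|u\|\,d\omega\le da$ and $r\le2Q$, the contribution to (21) is $\tilde O(\sqrt N\delta^{3/2}Q)=\tilde O(\varepsilon\delta)$. This proves (8).

*The count $n$.* Write $v=\|\sigma(u)\|\sqrt{1-t^2}\,(e+bc)$, where $e$ is a unit vector orthogonal to $c$, and use $b$ in place of $\alpha$ as the variable of integration. Then

$$|\langle c,\hat v\rangle|=\frac{|b|}{\sqrt{1+b^2}},\qquad x=\gamma\sqrt{1+b^2}\,(1+\tilde O(\delta^2)).$$

Because $|x-1|\le\ell\delta$, we have $b=\tilde O(\sqrt\delta)$ and $d\omega\le(1+\tilde O(\delta))\,db$. By (11), (14), and (18), the contribution at each $r$ is at most

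$$(1+\tilde O(\varepsilon^2))\,A\int_{|b|\le\tilde O(\sqrt\delta)}e^{-NJ(\gamma\sqrt{1+b^2})}\left[\Phi_\gamma\!\left(\frac{|b|}{\sqrt{1+b^2}}\right)+\tilde O(\delta)\Phi_\gamma(1)\right]db.$$

By (16) and (17), this is at most $2+\tilde O(\varepsilon)$. Integrating over $r\le Q(1+C\ell\delta)$ gives $\mathbb E\int_0^Qn\le2Q+\tilde O(\varepsilon\delta)$. Since $n\ge2$, this proves (9). □

## Appendix D
## Matching Fixed Points With Eigenvalues

*Proof of Theorem 1:* Note that $h=\varepsilon^{1/3}/\sqrt N\le Q/2$. Call a real eigenvalue $\lambda>1$ *resolved* if it satisfies three conditions:

1. $q_\lambda\le Q/2$.
2. No other real eigenvalue $\lambda'>1$ has $|q_{\lambda'}-q_\lambda|\le2h$.
3. Each of $(q_\lambda-h,q_\lambda)$ and $(q_\lambda,q_\lambda+h)$ contains a clean level.

By Proposition 2, each resolved eigenvalue has a pair of fixed points on the main component with level within $h$ of $q_\lambda$. By condition 2, these pairs are distinct. So $\Lambda-M$ is at most the number of unresolved eigenvalues.

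If condition 1 fails, then $\lambda>1+Q/2$, so $G$ has a real eigenvalue $\lambda/g>1+Q/3$. By Lemma 1, the expected number of such eigenvalues is negligible.

If condition 1 holds and condition 2 fails, then $\lambda\le1+Q$, and another real eigenvalue lies within $4h$ of $\lambda$. By the pair bound in Lemma 1, the expected number of such $\lambda$ is at most

$$CN^{3/2}Qh^2=\tilde O(\sqrt N\delta\varepsilon^{2/3}).$$

If only condition 3 fails, then one of the two intervals has no clean level. That interval lies in $(0,Q)$, because all small positive levels are clean. These intervals have length $h$, and are disjoint for different $\lambda$. At every level that is not clean, $n(q)-2+m(q)\ge1$. By (8) and (9), the expected number of such $\lambda$ is

$$\tilde O(\varepsilon\delta/h)=\tilde O(\sqrt N\delta\varepsilon^{2/3}).$$

Since $\sqrt N\delta\varepsilon^{2/3}=N^{5/6}\delta^2$, we have proved that $\mathbb E(\Lambda-M)=\tilde O(N^{5/6}\delta^2)$. Finally,

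$$\mathbb E(Z-2M)=(\mathbb EZ-2\mathbb E\Lambda)+2\mathbb E(\Lambda-M).$$

Both error terms in (7) are at most $\sqrt N\delta\varepsilon^{2/3}$, so (5) follows. □

*Proof of Corollary 1:* In case 1, the right side of (5) tends to zero. The variables $Z-2M$ and $\Lambda-M$ are nonnegative integers, so both vanish with probability tending to one. Then $2M\le T\le Z$ gives the claim.

In case 2, $\delta=g-1$ for large $N$, and the right side of (5) is $\tilde O(N^{-\beta})\sqrt N\delta=o(\sqrt N\delta)$. The claims follow from (12) and $2M\le T\le Z$. □

## Appendix E
## Growth Beyond the Window

*Proof of Theorem 2:* Here $\delta=g-1$. Formulas (19)–(21), the bound on the probability of (23), and the Taylor expansions used below require only $N^{-1/2}\le\delta\le N^{-\beta}$. We restrict the integral (21) for $Z$ to $2\delta/3\le r\le(1+1/\ell)\,2\delta/3$, and to typical $u$ that also satisfy $|N^{-1}\sum_jz_j^6-15|\le1/\ell$. These $u$ have probability tending to one.

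Let $L=\Sigma^{-1}$, which is diagonal, and let $F_*=F(\operatorname{diag}(d_1,\dots,d_{N-1}))$. Multiplying one singular value by $s\le1$ multiplies $F$ by at least $s$, as one sees by rescaling that column and using monotonicity. Hence,

$$F(B)\ge F_*\prod_{j\le N-1}\mu_j/d_j.$$

By (20), the product over $j\le N-2$ is bounded below by a positive constant, by telescoping. Moreover,

$$\|k\|\mu_{N-1}\ge|\langle k,\hat v\rangle|-\tilde O(\delta)\|k\|\ge r.$$

So (19) gives $\Delta\ge rF_*\det\Sigma/C$.

To bound $F_*$ from below, count the two unit null vectors of the last $N-1$ rows of $L-W$. Put $\Psi(w)=\sum_{j\ge2}L_{j,j}^2w_j^2$. Kac–Rice and interlacing give

$$2\le F_*\left(\frac N{2\pi g^2}\right)^{\frac{N-1}2}\int_{\mathbb S^{N-1}}e^{-N\Psi(w)/2g^2}\,dw.$$

For any $\tau>0$, integration over the unit ball in polar coordinates shows that the spherical integral is at most

$$Ne^{N\tau/2}\int_{\mathbb R^N}e^{-N(\Psi(w)+\tau g^2\|w\|^2)/2g^2}\,dw.$$

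Take $\tau=1-\gamma_\Sigma^{-2}$, which is of order $\delta$. Evaluating the Gaussian integral gives

$$F_*\det\Sigma\ge N^{-C}e^{-N\tau/2}\prod_j\big(1+\tau g^2\sigma'(u_j)^2\big)^{1/2}\ge N^{-C}e^{NJ(\gamma_\Sigma)-\tilde O(N\delta^4)}.$$

The last step expands each logarithm to second order around $1+\tau\gamma_\Sigma^2=\gamma_\Sigma^2$.

Finally, use the expansions

$$\sigma'(s)^2=1-2s^2+\tfrac73s^4+O(s^6),\qquad \sigma(s)^2=s^2-\tfrac23s^4+\tfrac{17}{45}s^6+O(s^8).$$

Since $\ell^2/\sqrt N=o(r)$, they give $\gamma_\Sigma^2-x^2=(\frac43+o(1))r^2$. Both $\gamma_\Sigma$ and $x$ equal $1+\delta-r+o(\delta)$. Therefore,

$$J(\gamma_\Sigma)-J(x)=\left(\tfrac43+o(1)\right)r^2(\delta-r)=\left(\tfrac{16}{81}+o(1)\right)\delta^3.$$

Substitute these bounds into (21). Since $N\delta^3\ge N^{3\beta}$, the polynomial factors are absorbed into the $o(1)$ term, and (10) follows. □
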